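\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\dff}{\stackrel{\scriptscriptstyle\triangle}{=}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Csu}{C_{\rm su}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\step}[1]{\medskip\noindent\underline{\textbf{#1}:} }
\allowdisplaybreaks

\begin{document}
\title{Multiaccess Communication via a Broadcast Approach:\\ When Stronger Channels Carry Less}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A slowly fading Gaussian multiple access channel is considered, in which $K$ users have equal powers and independent, identically distributed gains that only the receiver knows. The question addressed is whether making the channels stronger can lower the average sum capacity. For the stream assignment of Kazemi and Tajer it cannot. When the streams decoded in each state may be chosen freely it can, even for two users at high signal-to-noise ratio (SNR). The largest factor that can be lost, over all finite-state fading laws and all SNRs, is shown to be $\ln K+O(\ln\ln K)$. It is of order $\min\{\ell,\ln K\}$ when the stronger law has at most $\ell$ states. The effect also arises for users placed uniformly in a disk with path-loss exponent $\eta>2$. If $K$ times the cell-edge SNR vanishes slowly as $K$ grows, the average sum capacity tends to $(\eta-2)/4$ nats, and blocking the distant users multiplies it by at least $(1-o(1))\ln K$. The outer bounds hold for all codes.
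\end{abstract}

\section{Introduction}

A transmitter that does not know the state of a slowly fading channel can split its message into streams and let the receiver decode as many as the state permits. This broadcast approach~\cite{Cover,Shamai97} is evaluated by the rate decoded on average. For a single user, the best average rate follows from the capacity region of the degraded broadcast channel~\cite{Bergmans}, and its worst-case distance from the ergodic capacity is known~\cite{Yoo}. It never decreases when the channel becomes stronger, since the receiver can add noise.

The approach is applied to the multiple access channel (MAC) in~\cite{Shamai00,MT} and to on-off users in~\cite{MFT}; see~\cite{survey} for a survey. Kazemi and Tajer~\cite{KT} adapt the streams to the combined state of both users. In their numerical evaluations~\cite[Fig.~5]{KT}, the optimized average rate first falls and then rises as the weak gain increases. They attribute this dip to interference from the undecoded streams.

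In this paper, we ask whether such a dip belongs to a particular scheme or to the channel itself. \emph{Can the average sum capacity decrease when every channel becomes stronger, and by how much?} Every link in a MAC is a desired link, and the ergodic capacity region is monotone in the fading law (see, e.g.,~\cite{RT}). However, the receiver cannot attenuate one user separately from the others, and a transmitter cannot attenuate itself in selected states. Hence, no terminal can recreate the weaker channel.

We first observe that the dip in~\cite{KT} is due to the coding scheme used there. We then show that the unrestricted capacity does have dips, and that their largest depth for $K$ users is a factor of $\ln K+O(\ln\ln K)$. This resembles Braess's paradox, whose wireless version in~\cite{DP} concerns equilibria of selfish users. Here, all users optimize one common objective. The main tool is an outer bound for fading laws under which lowering all powers resembles removing users at random. For power-law gains, this idea also gives the exact many-user limit of the capacity when the cell-edge SNR is low. The limiting constant was found by Zhang and Haenggi~\cite{ZH} as a bound on the low-rate throughput of successive cancellation with single-rate codes. Our bound covers arbitrary codes, layerings, and decoders.

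Section~\ref{sec:model} describes the model. Section~\ref{sec:two} presents the outer bound and the two-user results, Section~\ref{sec:multi} treats any number of users, and Section~\ref{sec:conc} concludes. Proofs are in the appendices.

\section{Channel Model}\label{sec:model}

Consider $K$ users and the received signal
\begin{equation}
Y=\sum_{i=1}^K\sqrt{A_i}\,X_i+N\ ,
\end{equation}
where $X_i,Y\in\mathbb R^n$ and $N$ is standard Gaussian. The gains $A=(A_1,\dots,A_K)$ are independent with common law $\pi$, fixed during the block, and known only to the receiver. The transmit power is absorbed into the gains, so that $\E\|X_i\|^2\le n$. A \emph{finite-state} law has finitely many values $0<\alpha_1<\dots<\alpha_\ell$. Rates are in nats per real symbol. For a gain vector $a$ and a set $T$ of users, $a(T)\dff\sum_{i\in T}a_i$.

A \emph{layering} gives each user finitely many independent, uniformly distributed streams of fixed rates. It also specifies, measurably in $a$, which streams are decoded in state $a$. It is achievable if there are codes, with $X_i$ any function of the streams of user $i$, whose error probability averaged over $A$ vanishes as $n\to\infty$. Its average sum-rate $R_{\rm avg}$ is the expected total rate of the decoded streams. The \emph{average sum capacity} $C_K(\pi)$ is the supremum of $R_{\rm avg}$ over achievable layerings. We omit the arbitrarily small back-off in rate and power that random coding needs.

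We write $\pi\preceq\pi'$ if the laws can be coupled so that $A_i\le A_i'$ always. The worst-case loss is
\begin{equation}
\rho_{K,\ell}\dff\sup_{\pi\preceq\pi'}\frac{C_K(\pi)}{C_K(\pi')}\ ,\qquad \rho_K\dff\sup_\ell\rho_{K,\ell}\ ,
\end{equation}
where both laws are finite-state and $\pi'$ has at most $\ell$ states. The capacity is monotone on finite-state laws exactly when $\rho_K=1$.

We use the capacity region of the Gaussian broadcast channel~\cite{Cover,Bergmans}, which also holds for randomized encoders. Suppose that one transmitter of power $P$ sends independent messages, the $w$th to be decoded at gain $x_w$, where $0<x_1<\dots<x_q$. The region consists of the rates satisfying
\begin{equation}\label{eq:bc}
R_w\le\frac12\int_{z_w}^{z_{w-1}}\frac{x_w}{1+x_wz}\,dz\qquad\text{for some } P=z_0\ge z_1\ge\dots\ge z_q=0\ .
\end{equation}
Gaussian superposition attains it, and a receiver with gain $x$ then decodes every message with $x_w\le x$. Let $\Csu(\pi,P)$ be the supremum of $\sum_w\pi([x_w,\infty))R_w$ over all such thresholds and rates. This single-user capacity is nondecreasing in $\pi$ and in $P$.

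\section{Two-user Channels ($K=2$)}\label{sec:two}

We begin with the setting of~\cite{KT}. Theorems~\ref{th:kt} and~\ref{th:outer} are stated for every $K$ because they are used again in Section~\ref{sec:multi}.

\subsection{Background: Streams Adapted to the MAC}

In~\cite{KT}, each user has one stream for each combined state. That stream is decoded in its own state and in all stronger ones. Accordingly, we call a layering a \emph{threshold layering} if every stream has a vector $\tau\in\{\alpha_1,\dots,\alpha_\ell\}^K$ and is decoded exactly when $a_i\ge\tau_i$ for all $i$.

\begin{theorem}[Threshold Layerings]\label{th:kt}
For a finite-state law $\pi$, the supremum of $R_{\rm avg}$ over achievable threshold layerings is $\Csu(\pi,K)$. In particular, it is nondecreasing in $\pi$.
\end{theorem}
\begin{proof}
A cooperative bound is matched by time division. See Appendix~\ref{app:kt}.
\end{proof}

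Thus, the dip in~\cite[Fig.~5]{KT} disappears when the codes for that network are optimized. A dip in $C_K$ must come from layerings outside this class.

\subsection{Outer Bound}

A bound that is monotone in the fading law, such as the ergodic sum capacity, cannot prove that a stronger channel is worse. The following bound depends instead on how quickly the strong states become rare.

\begin{theorem}[Outer Bound]\label{th:outer}
Let $b>1$ and $0<\theta<1$. Suppose that $\pi$ has masses $p_1,\dots,p_\ell$ at the gains $b,b^2,\dots,b^\ell$, with $p_{j+1}\le\theta p_j$ for all $j<\ell$. Then, for every $K$ and $\ell$,
\begin{equation}
C_K(\pi)\le\frac{\ln\big((K+1)b\big)}{2(1-\theta)}\ .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:outer}.
\end{proof}

We apply this bound to the \emph{geometric law}, which is the law of $b^L$ when
\begin{equation}\label{eq:geo}
\PP(L=j)=\frac{(1-\theta)\theta^{j-1}}{1-\theta^\ell}\ ,\qquad u_j\dff\PP(L\ge j)=\frac{\theta^{j-1}-\theta^\ell}{1-\theta^\ell}\ ,\qquad 1\le j\le\ell\ .
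\end{equation}

\subsection{Achievable Rate over a Weaker Channel}

We weaken the geometric law by moving all gains below its median down to the noise level. Both users superimpose high-rate layers. The receiver decodes those layers of the stronger user that arrive above the signal of the other user. For suitable parameters, this exceeds the outer bound for the original law.

\begin{theorem}[Two Users]\label{th:two}
The two-user average sum capacity is not monotone on finite-state laws. Specifically,
\begin{equation}
\rho_2\ge\frac34+\frac{\ln2}{2}>1.096\ .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

\begin{remark}
These two-user examples use many states and very high SNR. We do not determine whether a dip can occur with two users and two states.
\end{remark}

\section{Multi-user Channels ($K\ge2$)}\label{sec:multi}

\subsection{Codebook Assignment and Decoding}

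Let every user send one Gaussian stream of rate $t$. The receiver jointly decodes a set $D$ of users and treats the others as noise, as in~\cite{BS}. Following the submodular minimization idea of~\cite{MK}, we choose $D$ as a minimizer in
\begin{equation}\label{eq:g}
g_a(t)\dff\min_{D\subseteq\{1,\dots,K\}}\Big\{\frac12\ln\big(1+a(D^c)\big)+t|D|\Big\}\ .
\end{equation}
The function $g_a(t)$ is nondecreasing in $a$. Separating the cases $D=\emptyset$ and $D\neq\emptyset$ gives
\begin{equation}\label{eq:glow}
g_a(t)\ge\min\Big\{t,\ \frac12\ln\Big(1+\sum_ia_i\Big)\Big\}\ .
\end{equation}
The slope of $g_a$ is the number of decoded users, which leads to the first bound below. The second bound uses a fixed gain threshold instead.

\begin{lemma}[Achievable Rates]\label{lem:ach}
Let $\pi$ be any law on $[0,\infty)$, and write $C=C_K(\pi)$.
\begin{enumerate}
\item If $0<C<\infty$, then for every $r\ge0$, with $\ln^+\dff\max\{\ln,0\}$,
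\begin{equation}\label{eq:area}
\E g_A(r)\le C\Big(1+\ln^+\frac{Kr}{C}\Big)\ .
\end{equation}
\item Let $x>0$, $\sigma\ge0$, and $k\in\mathbb N$. Let $\mathcal E$ be the event that at most $k-1$ of $A_2,\dots,A_K$ are at least $x$, and that the rest of them sum to at most $\sigma$. Then
\begin{equation}\label{eq:tag}
C\ge\frac{K\pi([x,\infty))\,\PP(\mathcal E)}{2k}\ln\Big(1+\frac{kx}{1+\sigma}\Big)\ .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:ach}.
\end{proof}

\subsection{Worst-case Loss}

\begin{theorem}[Worst-case Loss]\label{th:main}
For all $K\ge2$ and $\ell\ge1$,
\begin{equation}\label{eq:main}
\frac1{12}\min\{\ell,\lfloor\log_2K\rfloor\}\le\rho_{K,\ell}\le\min\big\{K,\ 42\ell+2,\ \ln K+\ln\ln(2eK)+5\big\}\ .
\end{equation}
Moreover, $\rho_K\ge\ln K-3\ln\ln K-O(1)$ as $K\to\infty$. Consequently,
\begin{equation}
\rho_K=\ln K+O(\ln\ln K)\ .
\end{equation}
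\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

With many users, a dip occurs even in the experiment of~\cite{KT}, in which only the weaker of two gains is varied.

\begin{corollary}\label{cor:two}
For each fixed $\ell$, $\liminf_{K\to\infty}\rho_{K,\ell}\ge\ell$. For every $\epsilon>0$ and all sufficiently large $K$, there is a two-state law for which increasing $\alpha_1$ alone divides $C_K$ by at least $2-\epsilon$.
\end{corollary}
\begin{proof}
See the end of Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
Suppose that a monotone function $\Gamma$ satisfies $C_K\le\Gamma\le\kappa C_K$ on finite-state laws. For $\pi\preceq\pi'$ we get $C_K(\pi)\le\Gamma(\pi')\le\kappa C_K(\pi')$, so $\kappa\ge\rho_K$. Hence, every monotone outer bound is loose by a factor of at least $(1-o(1))\ln K$ on some channel.
\end{remark}

\subsection{Power-law Path Loss}

We now leave the finite-state setting and consider
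\begin{equation}\label{eq:pareto}
\PP(A_i\ge x)=(\alpha_0/x)^\gamma\ ,\qquad x\ge\alpha_0>0\ .
\end{equation}
With $\gamma=2/\eta$, this is the gain of a user placed uniformly in a disk centered at the receiver, with path-loss exponent $\eta$ and cell-edge SNR $\alpha_0$. The users do not know their positions.

\begin{theorem}[Power-law Gains]\label{th:pareto}
Let $\pi$ be given by \eqref{eq:pareto} with $0<\gamma<1$, and let $c_\gamma\dff(1-\gamma)/(2\gamma)$. For every $K$ and $\alpha_0$,
\begin{equation}\label{eq:pb}
C_K(\pi)\le c_\gamma+\frac K2\ln(1+\alpha_0)\ .
\end{equation}
Now fix $\gamma$, and let $K\to\infty$ with $K\alpha_0\to0$ and $\ln(K\alpha_0)=o(\ln K)$. Let $\tilde\pi\preceq\pi$ be obtained by setting every gain below $\alpha_0(K/\ln K)^{1/\gamma}$ to zero. Then
\begin{equation}
C_K(\pi)\to c_\gamma\qquad\text{and}\qquad C_K(\tilde\pi)\ge(1-o(1))\,c_\gamma\ln K\ .
\end{equation}
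\end{theorem}
\begin{proof}
See Appendix~\ref{app:pareto}.
\end{proof}

For example, take $\eta=4$ and $\alpha_0=1/(K\ln K)$. The average sum capacity tends to $1/2$ nat. If an opaque wall around the receiver encloses $\ln K$ users on average, it becomes at least $(1/2-o(1))\ln K$.

\section{Conclusions}\label{sec:conc}

We have shown that stronger channels can lower the average sum capacity of a slowly fading MAC whose gains are known only to the receiver. Over finite-state laws, the worst-case factor is $\ln K+O(\ln\ln K)$, and power-law path loss exhibits a loss of at least $(1-o(1))\ln K$ at suitably low cell-edge SNR. Threshold layerings show no such loss. The exact value of $\rho_2$, which lies between $1.096$ and $2$, remains open, as does monotonicity for two users with two states.

\appendix

\section{Proof of Theorem~\ref{th:kt}}\label{app:kt}

Put a stream in group $w$ if the largest entry of its threshold is $\alpha_w$. Group $w$ is decoded in state $(\alpha_w,\dots,\alpha_w)$, where the output is $\sqrt{\alpha_w}\sum_iX_i+N$. By independence, $\sum_iX_i$ has power at most $K$ after its mean is subtracted. Hence, the group rates satisfy \eqref{eq:bc} with $P=K$. A stream in group $w$ is decoded with probability at most $\pi([\alpha_w,\infty))$, so $R_{\rm avg}\le\Csu(\pi,K)$.

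Conversely, let each user transmit alone for a fraction $1/K$ of the block, using a single-user superposition code of power $K$. Its thresholds can be taken in the support of $\pi$. This is a threshold layering, with $\tau_j=\alpha_1$ for every other user $j$, and its average sum-rate approaches $\Csu(\pi,K)$. \qed

\section{Proof of Theorem~\ref{th:outer}}\label{app:outer}

Fix a code of length $n$. For every $a\in[0,\infty)^K$, define
\[
S_a\dff\sum_i\sqrt{a_i}X_i\ ,\qquad Y_a\dff S_a+N\ ,\qquad \Phi(a)\dff\frac1n\big[h(Y_a)-h(N)\big]\ .
\]
Let $a^{i\to x}$ be $a$ with its $i$th entry replaced by $x$, and put
\[
\Delta_i(a)\dff\Phi(a)-\Phi(a^{i\to0})=\frac1nI(X_i;Y_a)\ .
\]
Fano's inequality, applied to each user in each state, gives
\begin{equation}\label{eq:fano}
R_{\rm avg}\le\sum_i\E\Delta_i(A)+o(1)\ .
\end{equation}
We use three properties of $\Phi$.
\begin{itemize}
\item[(P1)] Setting the entries in $T$ to zero decreases $\Phi(a)$ by $\frac1nI(X_T;Y_a)$, which lies between $0$ and $\frac12\ln(1+a(T))$.
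\item[(P2)] Setting entries other than the $i$th to zero cannot decrease $\Delta_i(a)$. Indeed, $Y_a$ is the new output plus an independent vector, so data processing applies. This is the submodularity of the entropy of sums~\cite{Madiman}.
\item[(P3)] $\Phi(a)\le\Phi(a/b)+\frac12\ln b$, since $h(S_a+N)\le h(S_a+\sqrt bN)=h(Y_{a/b})+\frac n2\ln b$.
\end{itemize}

\step{Removing users}
Form $A^{(t)}$ by keeping each entry of $A$ independently with probability $t$ and setting it to zero otherwise. Then $\psi(t)\dff\E\Phi(A^{(t)})$ is a polynomial with
\[
\psi'(t)=\sum_i\E\,\Delta_i\big((A^{(t)})^{i\to A_i}\big)\ .
\]
By (P2), $\psi'$ is nonincreasing on $[0,1]$, as is standard for submodular functions~\cite{CCPV}. Therefore,
\begin{equation}\label{eq:conc}
\sum_i\E\Delta_i(A)=\psi'(1)\le\frac{\psi(1)-\psi(\theta)}{1-\theta}\ .
\end{equation}

\step{Lowering the powers}
Form $B$ from $A/b$ by setting every entry equal to $1$ to zero. By (P3) and (P1),
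\[
\psi(1)\le\E\Phi(B)+\tfrac12\ln b+\tfrac12\ln(K+1)\ .
\]
The entries of $B$ are independent. For $j\ge1$, each equals $b^j$ with probability $p_{j+1}\le\theta p_j$, where $p_{\ell+1}\dff0$. Hence, the law of $B$ is obtained from $A^{(\theta)}$ by keeping an entry $b^j$ with probability $p_{j+1}/(\theta p_j)$ and setting it to zero otherwise. By (P1), $\E\Phi(B)\le\psi(\theta)$. Thus $\psi(1)-\psi(\theta)\le\frac12\ln((K+1)b)$, and \eqref{eq:fano} and \eqref{eq:conc} complete the proof. \qed

\section{Proof of Theorem~\ref{th:two}}\label{app:two}

Let $\pi'$ be the geometric law \eqref{eq:geo}. Fix $2\le j\le\ell$, and let $\pi\preceq\pi'$ be the law of $b^{\tilde L}$, where $\tilde L\dff L\mathbf 1\{L\ge j\}$. Then $v_t\dff\PP(\tilde L\ge t)=u_{\max\{t,j\}}$ for $1\le t\le\ell$.

Each user superimposes Gaussian streams of powers $(b-1)b^{-t}$, for $t=1,\dots,\ell$. When $\tilde L_1>\tilde L_2$, the receiver successively decodes streams $1,\dots,\tilde L_1-\tilde L_2$ of user~1, and it acts symmetrically when $\tilde L_2>\tilde L_1$. At stage $t$ the desired power is $(b-1)b^{\tilde L_1-t}$. The remaining streams of user~1, the signal of user~2, and the noise each have power at most $b^{\tilde L_1-t}$. Thus every stream can have rate $\frac12\ln\frac{b+2}3$. The mean number of decoded streams is
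\[
\E|\tilde L_1-\tilde L_2|=2\sum_{t=1}^\ell v_t(1-v_t)\ .
\]
Dividing by the bound of Theorem~\ref{th:outer} and letting $b\to\infty$ gives $\rho_2\ge2(1-\theta)\sum_tv_t(1-v_t)$.

Choose $\theta=2^{-1/(j-1)}$ and let $\ell\to\infty$. Then $v_t\to\frac12$ for $t\le j$ and $v_t\to\frac12\theta^{t-j}$ for $t\ge j$. By Fatou's lemma,
\[
\rho_2\ge\frac{(1-\theta)(j-1)}2+1-\frac1{2(1+\theta)}\ .
\]
As $j\to\infty$, the right side tends to $\frac{\ln2}2+\frac34$. \qed

\section{Proof of Lemma~\ref{lem:ach}}\label{app:ach}

Over the ensemble of independent Gaussian codebooks, the users outside $D$ are Gaussian noise. By the MAC coding theorem, the users in $D$ can therefore be decoded at rate $t$ if
\begin{equation}\label{eq:mac}
t|T|\le\frac12\ln\Big(1+\frac{a(T)}{1+a(D^c)}\Big)\qquad\text{for all }T\subseteq D\ .
\end{equation}
The ensemble does not depend on $a$. By dominated convergence, some sequence of codes has vanishing error averaged over $A$.

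\step{Part 1}
Let $D_t(a)$ be a minimizer in \eqref{eq:g}, with ties broken by a fixed rule. Comparing it with $D_t(a)\setminus T$ gives exactly \eqref{eq:mac}. Hence $t\,\E|D_t(A)|\le C$. The function $g_a$ is continuous and piecewise linear, with $g_a(0)=0$ and slope $|D_t(a)|$ at all but finitely many $t$. Consequently,
\[
\E g_A(r)=\int_0^r\E|D_t(A)|\,dt\le\int_0^r\min\Big\{K,\frac Ct\Big\}dt\le C\Big(1+\ln^+\frac{Kr}C\Big)\ .
\]

\step{Part 2}
Take $t=\frac1{2k}\ln(1+\frac{kx}{1+\sigma})$ and $D=\{i:a_i\ge x\}$. If $|D|\le k$ and $a(D^c)\le\sigma$, concavity of the logarithm gives \eqref{eq:mac}. Each user is then decoded with probability $\pi([x,\infty))\PP(\mathcal E)$. \qed

\section{Proofs of Theorem~\ref{th:main} and Corollary~\ref{cor:two}}\label{app:main}

We first prove the upper bounds. Let $\pi\preceq\pi'$ be finite-state laws, let $A'$ have independent entries with law $\pi'$, and write $C'=C_K(\pi')$ and $G(r)=\E g_{A'}(r)$.

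\step{A monotone outer bound}
We claim that for every $r\ge0$,
\begin{equation}\label{eq:hybrid}
C_K(\pi)\le G(r)+K\Csu(\pi',e^{-2r})\ .
\end{equation}
Consider an achievable layering for $\pi$. Define the level of a stream of user $i$ as the least $a_i$ among the states of positive probability in which it is decoded. Streams that are never decoded have infinite level and act as encoder randomness. A stream of finite level $x$ can be decoded from $\sqrt xX_i+N$, because the receiver can simulate the other users. Let $R_i(x)$ be the total rate of the streams of user $i$ with level at most $x$.

In state $a$, for any set $D$, Fano's inequality and (P1) bound the rate decoded from the users outside $D$ by $\frac12\ln(1+a(D^c))$. A user $i\in D$ contributes at most $R_i(a_i)\le r+(R_i(a_i)-r)^+$. Minimizing over $D$, the total decoded rate is at most
\[
g_a(r)+\sum_i\big(R_i(a_i)-r\big)^+\ .
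\]
This expression is nondecreasing in $a$, so its mean under $\pi$ is at most its mean under $\pi'$.

Apply \eqref{eq:bc} with $P=1$ to the distinct finite levels $x_w$ of user $i$. Since $x_w/(1+x_wz)\le1/z$, the parts of the integrals with $z>e^{-2r}$ contribute at most $r$ in total. The remaining parts are the rates of a code of power $e^{-2r}$ with breakpoints $\min\{z_w,e^{-2r}\}$. Hence $\E(R_i(A'_i)-r)^+\le\Csu(\pi',e^{-2r})$, which proves \eqref{eq:hybrid}.

Taking $r=0$ and using Theorem~\ref{th:kt} gives $C_K(\pi)\le K\Csu(\pi',1)\le KC'$.

\step{Choice of $r$}
Let $m$ be a median of $A_2'+\dots+A_K'$, and from now on set $r=\frac12\ln(1+m)$. Let each user take a Gaussian superposition code approaching $\Csu(\pi',1/(1+m))$ and scale it by $\sqrt{1+m}$. With probability at least $\frac12$, independently of its own gain, a user sees interference plus noise of power at most $1+m$. Treating interference as noise therefore gives $C'\ge\frac K2\Csu(\pi',e^{-2r})$. Also, $\sum_iA_i'\ge m$ with probability at least $\frac12$. By \eqref{eq:hybrid} and \eqref{eq:glow},
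\begin{equation}\label{eq:key}
C_K(\pi)\le G(r)+2C'\qquad\text{and}\qquad r\le2G(r)\ .
\end{equation}

\step{Upper bound in terms of $K$}
Put $y=G(r)/C'$ and $\lambda=\ln(2eK)$. By \eqref{eq:area} and \eqref{eq:key}, $y\le1+\ln^+(2Ky)$. If $y\ge1$, this reads $y\le\lambda+\ln y$. Since $\ln y\le y/2$, we get $y\le2\lambda$, and then $y\le\lambda+\ln(2\lambda)$. The last inequality also holds if $y<1$. Thus
\[
C_K(\pi)/C'\le y+2\le\ln K+\ln\ln(2eK)+3+2\ln2\ ,
\]
and $3+2\ln2<5$.

\step{Upper bound in terms of $\ell$}
Let $\alpha_1<\dots<\alpha_\ell$ be the states of $\pi'$. Put
\[
\mu_j\dff K\pi'([\alpha_j,\infty))\ ,\qquad V_j\dff K\,\E\min\{A_1',\alpha_j\}\ ,\qquad V_0\dff0\ .
\]
Let $q$ be the largest index with $\mu_q>\frac14$. Choose $D=\{i:A_i'>\alpha_q\}$ in \eqref{eq:g}, so that $\E|D|\le\frac14$. Jensen's inequality gives $G(r)\le\frac12\ln(1+V_q)+r/4$. Using $r\le2G(r)$ and $V_j-V_{j-1}\le\mu_j\alpha_j$, we obtain
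\begin{equation}\label{eq:tele}
G(r)\le\ln(1+V_q)\le\sum_{j=1}^q\ln\Big(1+\frac{\mu_j\alpha_j}{1+V_{j-1}}\Big)\ .
\end{equation}
For $j\le q$, apply \eqref{eq:tag} to $\pi'$ with $x=\alpha_j$, $\sigma=3V_{j-1}$, and $k=\lfloor3\mu_j\rfloor+1$. Then $3\mu_j\le k\le7\mu_j$. The number of gains at least $\alpha_j$ has mean at most $\mu_j$, and the sum of the smaller gains has mean at most $V_{j-1}$. Two applications of Markov's inequality give $\PP(\mathcal E)\ge\frac13$, so
\[
C'\ge\frac1{42}\ln\Big(1+\frac{\mu_j\alpha_j}{1+V_{j-1}}\Big)\ .
\]
With \eqref{eq:tele} and \eqref{eq:key}, this yields $C_K(\pi)\le(42\ell+2)C'$.

\step{Lower bounds}
Define the continuous function
\[
T_K(u)\dff\max_{k\in\mathbb N}\frac{Ku}k\,\PP\big(\mathrm{Bin}(K-1,u)\le k-1\big)\ ,
\]
which is the single-stream random access throughput of~\cite{MFT}. Let $\pi'$ be the geometric law \eqref{eq:geo}, and fix $j\le\ell$. Let $\pi\preceq\pi'$ have gain $b^j$ when $L\ge j$ and gain $1$ otherwise. By \eqref{eq:tag} with $x=b^j$ and $\sigma=K$, we have $C_K(\pi)\ge\frac12T_K(u_j)\ln\frac{b^j}{K+1}$. Dividing by the bound of Theorem~\ref{th:outer} and letting $b\to\infty$ gives
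\begin{equation}\label{eq:low}
\rho_{K,\ell}\ge(1-\theta)\,j\,T_K(u_j)\ .
\end{equation}

For the left side of \eqref{eq:main}, we may assume $\ell\le\log_2K$, since $\rho_{K,\ell}$ is nondecreasing in $\ell$. Take $\theta=\frac12$ and $j=\ell$, so that $Ku_\ell\ge1$. With $k=\lfloor2Ku_\ell\rfloor+1\le3Ku_\ell$, Markov's inequality gives $T_K(u_\ell)\ge\frac16$. Hence $\rho_{K,\ell}\ge\ell/12$.

Next, fix $s>0$ and take $\theta=e^{-s/(j-1)}$ in \eqref{eq:low}. Letting $\ell\to\infty$ and then $j\to\infty$ gives $\rho_K\ge sT_K(e^{-s})$. For large $K$, choose
\[
M=(\ln K)^3,\qquad s=\ln(K/M),\qquad \delta=1/\ln K,\qquad k=\lfloor(1+\delta)M\rfloor+1\ .
\]
The Chernoff bound gives $\PP(\mathrm{Bin}(K-1,M/K)\ge k)\le e^{-\delta^2M/3}=K^{-1/3}$. Thus $T_K(e^{-s})\ge1-O(1/\ln K)$, and $\rho_K\ge\ln K-3\ln\ln K-O(1)$. This completes the proof of Theorem~\ref{th:main}.

\step{Corollary~\ref{cor:two}}
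Fix $\theta$ and take $j=\ell$ in \eqref{eq:low}. By the law of large numbers, $\liminf_KT_K(u_\ell)\ge1$. Hence $\liminf_K\rho_{K,\ell}\ge(1-\theta)\ell$, and $\theta>0$ is arbitrary. For $\ell=2$, the two laws have the same probabilities, and their gains are $(1,b^2)$ and $(b,b^2)$. \qed

\section{Proof of Theorem~\ref{th:pareto}}\label{app:pareto}

Write $\mmse(S|Y)\dff\E\|S-\E[S|Y]\|^2$. To obtain the exact constant, we must subtract from \eqref{eq:fano} the information that the output carries about the undecoded streams. The next lemma does this. It is an infinitesimal relative of the leave-one-out entropy inequalities of~\cite{ABBN,MB}, and we give a direct proof in their spirit.

\begin{lemma}\label{lem:loo}
Let $S_1,\dots,S_K$ be independent, finitely supported vectors in $\mathbb R^n$, let $S=\sum_iS_i$, and let $N$ be an independent standard Gaussian vector. Then
\[
2\sum_iI(S_i;S+N)\ge\mmse(S\,|\,S+N)\ .
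\]
\end{lemma}
\begin{proof}
Let $Y_t=S+\sqrt tN$. Let $\xi_t$ be the gradient of its log-density, and put $J(t)=\E\|\xi_t(Y_t)\|^2$. Define $\xi_{t,i}$ and $J_i(t)$ in the same way for $Y_t-S_i$. We use the standard identities (see~\cite{GSV,Villani})
\[
\frac d{dt}h(Y_t)=\frac{J(t)}2,\qquad J'(t)=-\E\|\nabla\xi_t(Y_t)\|_F^2,\qquad tJ(t)=n-\frac{\mmse(S|Y_t)}t\ ,
\]
where $\|\cdot\|_F$ is the Frobenius norm. Differentiating the convolution of the laws of $Y_t-S_i$ and $S_i$ gives $\xi_t(Y_t)=\E[\xi_{t,i}(Y_t-S_i)\,|\,Y_t]$. Hence
\[
J_i(t)-J(t)=\E\|\xi_t(Y_t)-\xi_{t,i}(Y_t-S_i)\|^2\ge\E\big\|\xi_t(Y_t)-\E[\xi_t(Y_t)\,|\,N,(S_j)_{j\ne i}]\big\|^2 ,
\]
because $Y_t-S_i$ is a function of $N$ and $(S_j)_{j\ne i}$.

Apply the Efron--Stein inequality to each coordinate of the zero-mean vector $\xi_t(Y_t)$, viewed as a function of $S_1,\dots,S_K,N$. Bound the term for $N$ by the Gaussian Poincar\'e inequality (see~\cite{BLM} for both inequalities). This gives $J\le\sum_i(J_i-J)-tJ'$, that is,
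\[
(tJ)'\le\sum_i(J_i-J)=-2\frac d{dt}\sum_iI(S_i;Y_t)\ .
\]
Integrate from $1$ to $\infty$, using $tJ(t)\to n$ and $I(S_i;Y_t)\ge0$. The result is $\mmse(S|Y_1)=n-J(1)\le2\sum_iI(S_i;Y_1)$.
\end{proof}

We use the notation of Appendix~\ref{app:outer}, and set
\[
e(a)\dff\frac1n\mmse(S_a|Y_a)=\frac1n\mmse(N|Y_a)\in[0,1]\ .
\]

\step{Undecoded streams}
Let $W_i$ denote all streams of user $i$, let $U_i$ denote those decoded in state $a$, and put $U=(U_1,\dots,U_K)$. By the independence of the users,
\[
n\Delta_i(a)=I(W_i;Y_a)\ge I(W_i;Y_a,U)-H(U|Y_a)=H(U_i)+I(W_i;Y_a|U)-H(U|Y_a)\ .
\]
By Fano's inequality, the last term is $o(n)$ on average over $A$. Given $U$, the inputs are still independent, so Lemma~\ref{lem:loo} gives
\[
\sum_iI(W_i;Y_a|U)\ge\tfrac12\mmse(N|Y_a,U)\ .
\]

To remove $U$ from the right side, let $f(y,u)=\E[N|Y_a=y,U=u]$. Estimate $N$ by projecting $f(Y_a,\hat U)$ onto the ball of radius $\sqrt{2n}$, where $\hat U$ is the decoder's output. When $\hat U=U$ and $\|N\|^2\le2n$, this estimate is at least as close to $N$ as $f(Y_a,U)$. The complementary event has probability $o(1)$ on average over $A$. On that event the squared error is at most $2\|N\|^2+4n$, which contributes $o(n)$ by the Cauchy--Schwarz inequality. Thus the average of $\mmse(N|Y_a,U)$ is at least $n\E e(A)-o(n)$, and
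\begin{equation}\label{eq:undec}
R_{\rm avg}\le\sum_i\E\Delta_i(A)-\frac12\E e(A)+o(1)\ .
\end{equation}

\step{Scaling identity}
For a fixed code, $\Phi$ is bounded and continuous, since there are finitely many codewords. Let $F(t)=\E\Phi(tA)$. We compute its left derivative at $t=1$ in two ways. The I-MMSE relation~\cite{GSV} states that $\frac d{dt}\Phi(ta)=e(ta)/(2t)$. By bounded convergence, $F'(1)=\frac12\E e(A)$.

On the other hand, for $t<1$, the variable $tA_i$ is at least $\alpha_0$ with probability $t^\gamma$, and given this event it has law $\pi$. Otherwise it lies in $[t\alpha_0,\alpha_0)$. Two or more entries fall in this interval with probability $O((1-t)^2)$. By the boundedness and continuity of $\Phi$,
\[
F(1)-F(t)=\gamma(1-t)\sum_i\E\big[\Phi(A)-\Phi(A^{i\to\alpha_0})\big]+o(1-t)\ .
\]
So the sum on the right equals $\E e(A)/(2\gamma)$. By (P1), $\Phi(A^{i\to\alpha_0})-\Phi(A^{i\to0})\le\frac12\ln(1+\alpha_0)$. Therefore,
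\[
\sum_i\E\Delta_i(A)\le\frac{\E e(A)}{2\gamma}+\frac K2\ln(1+\alpha_0)\ .
\]
Substituting in \eqref{eq:undec} and using $e\le1$ proves \eqref{eq:pb}.

\step{Many-user limit}
Since $K\alpha_0\to0$, \eqref{eq:pb} gives $\limsup C_K(\pi)\le c_\gamma$. Put $x=\alpha_0(K/\ln K)^{1/\gamma}$ and $r=\frac12\ln(1+x)$. Then
\[
K\pi([x,\infty))=\ln K\qquad\text{and}\qquad r=(c_\gamma+o(1))\ln K\ .
\]
With probability at least $1-1/K$, some gain is at least $x$. By \eqref{eq:glow}, $\E g_A(r)\ge(c_\gamma-o(1))\ln K$. The right side of \eqref{eq:area} is increasing in $C$. If $C_K(\pi)\le c<c_\gamma$ along a subsequence, it would give $\E g_A(r)\le(c+o(1))\ln K$, a contradiction. Hence $C_K(\pi)\to c_\gamma$.

Finally, apply \eqref{eq:tag} to $\tilde\pi$ with this $x$, with $\sigma=0$, and with $k=\lceil\ln K+(\ln K)^{2/3}\rceil$. Chebyshev's inequality gives $\PP(\mathcal E)\to1$, so $C_K(\tilde\pi)\ge(1-o(1))r$. \qed

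\end{document}
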